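# A Convex Fundamental Lemma for Online Tracking without a Finite Koopman Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the $\ell_1$ penalty in data-driven predictive control achieves when the system has no finite-dimensional Koopman embedding. For plants driven by autonomous nonlinear dynamics on a closed manifold, we prove a convex version of Willems' fundamental lemma. Once the past window has visited a certain open set, every convex combination of trajectories that matches the window is itself a trajectory. The $\ell_1$ norm controls the prediction error linearly when the nonlinearity is additive, and such control is possible only with a Koopman embedding of finite or infinite dimension. We then bound the dynamic regret of the regularized controller. For additive quasi-periodic dynamics on an $m$-torus, a plant without exponentially unstable modes, and $N$ offline samples, the regret is $\widetilde{O}(TN^{-4/m})$, with an optimal exponent. Chaotic dynamics are also covered. There, quadratic regularization can lose a constant per step with any amount of data.

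## 1 Introduction

We consider an agent that must make an unknown nonlinear system follow a moving target, given a short preview of the target and a library of recorded trajectories. Data-driven predictive control (DDPC) plans over linear combinations of these trajectories. For linear systems, this is justified by the fundamental lemma of Willems et al. (2005). Shang et al. (2024) extended the lemma to systems with a finite-dimensional Koopman linear embedding. For that class, Pai et al. (2026) proved that the dynamic regret of DDPC is exponentially small in the prediction horizon.

Both results take a past window at least as long as the embedding dimension. Without a finite embedding, linear combinations predict futures that the system cannot produce. A standard remedy is an $\ell_1$ penalty on the weights (Coulson et al., 2019; Dörfler et al., 2023). Pai et al. (2026, Appendix D) use it in a robot experiment, outside the scope of their theorem. This leads to our question: *can the $\ell_1$ penalty replace finiteness of the Koopman dimension, and for which systems?*

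There are reasons for doubt. The penalized program is convex and contains no nonlinear features. Nothing in it explicitly favors trajectories near the current state, and a penalty would normally bias the input.

**Our contributions.** We give a positive answer for plants driven by an autonomous system on a closed manifold, and we identify obstructions outside this class.

- Convex combinations represent the dynamics exactly once the past window meets a fixed open set (Theorem 3.1). If every orbit is dense, one finite window length always suffices, even when the Koopman dimension is infinite.
- For additive nonlinearities, the prediction error is at most linear in the excess $\ell_1$ norm (Theorem 3.2). For a general surjective system, such a bound at all horizons forces a possibly infinite-dimensional Koopman embedding (Theorem 3.3).
- We bound the dynamic regret with a finite library (Theorem 5.1). In the additive case, the penalty weight stays fixed as data accumulate and leaves no bias. The autonomous state need not even be measured (Corollary 5.2).
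- Quadratic regularization cannot achieve this, and no method has a better exponent in the amount of data (Section 6).

To our knowledge, these are the first guarantees of vanishing average regret for DDPC on raw trajectories of nonlinear systems with no finite embedding.

**Related works.** Two lines of research are closest.

(i) **Nonlinear fundamental lemmas.** Existing approaches use a known dependence on a scheduling signal (Verhoek et al., 2021), a dictionary (Sasfi et al., 2026), a kernel (Huang et al., 2024; Lazar, 2026), or explicit selection of nearby data (Näf et al., 2025). With approximate finite embeddings, the guarantees have an error floor set by the approximation (Taghieh and Park, 2026). Shang et al. (2026) characterize embeddings of possibly infinite dimension: all nonlinearity must come from an autonomous subsystem and enter additively. That structure motivates our system class.

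(ii) **Convex and $\ell_1$ weights.** Klädtke and Schulze Darup (2025) interpret the penalty as an atomic norm and question whether it selects local data. Our localization argument uses the classical fact that a nonnegative test function with a single zero concentrates a measure. The same idea underlies Korovkin's theorem, Delaunay interpolation by lifting to a paraboloid (Edelsbrunner and Seidel, 1986), and super-resolution (Candès and Fernandez-Granda, 2013). Here the past window supplies the test function without any design. Our linear-quadratic estimates follow Yu et al. (2020), Lin et al. (2021), and Pai et al. (2026).

Section 2 fixes the setting and Section 3 proves the representation results. Sections 4 and 5 present the controller and its regret. Section 6 gives lower bounds. The longer proofs are in the appendices.

**Notation.** Unmarked norms are Euclidean or induced Euclidean norms, and $\|x\|_P^2=x^\top Px$. The all-ones vector is $\mathbf 1$, and $\widetilde O$ hides powers of $\log N$.

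## 2 Problem Setup

At each time $t=1,\dots,T$, the agent sees the state $z_t$ and the targets $r_t,\dots,r_{t+W-1}$, each of norm at most one. It applies $u_t\in\mathbb R^{n_u}$ and pays $\|z_t-r_t\|_{Q_z}^2+\|u_t\|_R^2$.

**Dynamic regret.** $\mathrm{Reg}_T$ is the agent's total cost minus the least cost achievable with full knowledge of the dynamics and targets.

**Driven systems.** The state is $z=(\eta,\xi)$, with $\xi\in\mathbb R^n$, and

$$
\eta_{t+1}=h(\eta_t),\qquad \xi_{t+1}=A(\eta_t)\xi_t+B(\eta_t)u_t+d(\eta_t). \tag{1}
$$

The controller knows neither these functions nor the splitting of $z$.

**Assumption 2.1.** The state $\eta$ lies on a compact connected $C^2$ submanifold $\mathcal M\subset\mathbb R^p$ of dimension $m\ge1$, without boundary. The maps $h:\mathcal M\to\mathcal M$, $A$, $B$, and $d$ are $C^2$.

**Assumption 2.2.** We have $R\succ0$ and $Q_z\succeq0$, and the $\xi$-block $Q$ of $Q_z$ is positive definite. Some bounded gain $K(\eta)$ makes $\xi_{t+1}=(A-BK)(\eta_t)\xi_t$ exponentially stable, uniformly over orbits of $h$.

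We call (1) **additive** if $A$ and $B$ are constant. In that case, the components of $\xi$, $h^k$, and $d\circ h^k$ for $k\ge0$ span a Koopman linear embedding, usually of infinite dimension.

**Example 2.1.** Let $\mathcal M$ be a closed curve of any shape, let $h$ advance its phase by an irrational $\omega$, and let $\xi^+=0.9\xi+u+d(\eta)$. A finite embedding would give a linear recurrence for $d\circ h^k$. Its characteristic polynomial would vanish at $e^{2\pi ij\omega}$ for every harmonic $j$ of $d$. Hence none exists if $d$ has infinitely many harmonics. $\square$

**Example 2.2.** Consider a two-wheeled robot that turns through a fixed angle $\alpha\notin\pi\mathbb Z$ at each step. Its heading is a unit vector $\eta$, and its position satisfies $\xi^+=\xi+\Delta t\,\eta u$. This system is not additive. The gain $K(\eta)=\eta^\top/\Delta t$ stabilizes it. $\square$

**Windows.** Set $L=T_{\rm ini}+W$. The first $T_{\rm ini}$ state-input pairs of a length-$L$ trajectory form its *past window*, and the rest form its *future*. Given a past window, $Z(\mathbf u)$ denotes the future states produced by the future inputs $\mathbf u$. Every trajectory has the form

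$$
w(\eta_1,v)=G(\eta_1)\begin{bmatrix}1\\ v\end{bmatrix},\qquad v=(\xi_1,u_1,\dots,u_L)\in\mathbb R^q,\quad q=n+n_uL. \tag{2}
$$

A *library* $H$ is a matrix whose columns are trajectories $w(\eta^i,v^i)$, possibly overlapping. At time $1$, the agent has a past window in which $\|\xi_k\|,\|u_k\|\le1$.

**Constants.** The letter $C$ denotes constants depending only on the system and cost matrices. Let $\Lambda\ge L$ bound every $\|v^i\|$, as well as the $C^2$ norms of $h^k$ and of $A(h^{k-1}\cdot)\cdots A(\cdot)$ for $k\le L$.

We write $\mathsf P$ for a number of the form $C'\Lambda^c\ge1$. Here $c$ is absolute, and $C'$ depends only on the system, the cost matrices, and $T_{\rm ini}$. Both $C$ and $\mathsf P$ may increase from line to line. The chain rule gives $\|G\|_{C^2}\le\mathsf P$.

## 3 From Linear to Convex Combinations of Trajectories

### 3.1 A convex fundamental lemma

Every closed manifold has a strictly convex cap.

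**Lemma 3.1.** There are a nonempty open set $U\subset\mathcal M$ and uniformly bounded vectors $\theta_y$, for $y\in U$, such that

$$
\langle\theta_y,\,y-y'\rangle\ \ge\ \|y-y'\|^2\qquad\text{for all }y'\in\mathcal M. \tag{3}
$$

*Proof.* Let $y_0$ maximize $\|y\|$ on $\mathcal M$. Let $\theta_y$ be the projection of $4y_0$ onto the normal space at $y$, and put $\chi(y,y')=\langle\theta_y,y-y'\rangle/\|y-y'\|^2$. Then $\theta_{y_0}=4y_0$, and $\|y'\|\le\|y_0\|$ gives $\chi(y_0,y')\ge2$.

Suppose that $y_k\to y_0$ and $\chi(y_k,y_k')<1$. Pass to a subsequence along which $y_k'\to y'$ and the unit vectors in the directions $y_k'-y_k$ converge to $\tau$. If $y'\ne y_0$, continuity gives a contradiction.

If $y'=y_0$, Taylor's theorem gives $\chi(y_k,y'_k)\to-2\langle y_0,\mathrm{II}(\tau,\tau)\rangle$, where $\mathrm{II}$ is the second fundamental form at $y_0$. This is also the limit of $\chi(y_0,y'')$ as $y''\to y_0$ along $\tau$, so it is at least $2$. This is again a contradiction. $\square$

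Fix such a set $U$. A past window is **anchored** if one of its states $\eta_s$ lies in $U$. This happens in three broad situations.

- If $\mathcal M$ lies on a sphere with center $c$, we can take $U=\mathcal M$ and $\theta_y=2(y-c)$. Every window is anchored.
- If $h$ is *minimal*, meaning that every forward orbit is dense, finitely many of the open sets $h^{-k}(U)$ cover $\mathcal M$. Every window of length at least some $T_*$ is anchored.
- If $h$ has an ergodic invariant probability measure of full support, almost every orbit meets $U$. The probability of an unanchored window tends to zero as $T_{\rm ini}\to\infty$.

**Theorem 3.1 (Convex fundamental lemma).** Under Assumption 2.1, a sequence that extends an anchored past window is a trajectory of (1) if and only if it is a convex combination of trajectories. If $h$ is minimal, this holds for all windows with $T_{\rm ini}\ge T_*$, where $T_*$ does not depend on $A$, $B$, $d$, or $W$.

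*Proof.* Every trajectory is a convex combination of itself. Conversely, take a combination with weights $g_i>0$. Let $y=\eta_s\in U$, and let $y_i$ be the corresponding state of the $i$th trajectory. By (3),

$$
\sum_i g_i\|y_i-y\|^2\le\Big\langle\theta_y,\ y-\sum_i g_iy_i\Big\rangle=0 .
$$

All these trajectories therefore share the same $\eta_k$ for $k\ge s$. From time $s$ onward they obey the same affine equations, and so does their combination. The earlier equations involve only the given past window. $\square$

**Remark 3.1.** Anchoring cannot be dropped. Let a closed plane curve contain the segment $[-4,4]\times\{0\}$, with $h(x)=2x$ for $|x|\le2$. Let $\xi^+=u+d(\eta)$, where $d=0$ on $[-1,1]$ and $d(\pm2)=1$. Average the zero-input trajectories starting at $\eta_1=\pm2^{1-T_{\rm ini}}$ and $\xi_1=0$. The result has the past window of the equilibrium, but predicts $\xi_{T_{\rm ini}+2}=1$.

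### 3.2 Signed weights and Koopman embeddings

If $\mathbf 1^\top g=1$, then $\|g\|_1-1$ is twice the total negative weight. The $\ell_1$ norm thus measures the failure of convexity, and it also controls the prediction error.

**Theorem 3.2 (Error bound).** Let $\mathbf 1^\top g=1$. Suppose that the past of $Hg$ equals an anchored window, up to an error $\sigma$ in its states. Let $(\mathbf u,\mathbf z)$ be the future of $Hg$, and put $\Delta=\|g\|_1-1+\|\sigma\|$. Under Assumption 2.1,

$$
\|\mathbf z-Z(\mathbf u)\|\le
\begin{cases}\mathsf P\,\Delta&\text{for additive systems},\\ \mathsf P\,(\Delta+\sqrt\Delta)&\text{in general.}\end{cases}
$$

*Proof.* Define $y$ and $y_i$ as above, so that $\|\sum_i g_iy_i-y\|\le\|\sigma\|$. Using (3) and $|g_i|=g_i+2\max(-g_i,0)$, we obtain

$$
S:=\sum_i|g_i|\,\|y_i-y\|^2\le\sum_i|g_i|\langle\theta_y,y-y_i\rangle\le C\Delta .
$$

Any $C^2$ function $\phi$ on $\mathcal M$ extends to $\mathbb R^p$ with comparable norm. Taylor expansion at $y$ gives

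$$
\Big|\sum_i g_i\phi(y_i)-\phi(y)\Big|\le C\|\phi\|_{C^2}(\|\sigma\|+S)\le C\|\phi\|_{C^2}\Delta .
$$

Apply this to $h^k$ and $d\circ h^k$. From the anchor onward, the combined values of $\eta$ and $d(\eta)$ are correct within $\mathsf P\Delta$.

Next, replace $A(h^ky_i)$ and $B(h^ky_i)$ by $A(h^ky)$ and $B(h^ky)$ in the combined recursion for $\xi$. This changes nothing in the additive case. In general, Cauchy–Schwarz bounds the change by

$$
\mathsf P\sum_i|g_i|\,\|y_i-y\|\le\mathsf P\sqrt{\|g\|_1S}\le\mathsf P(\Delta+\sqrt\Delta).
$$

Thus $Hg$ obeys the true recursion up to residuals of the claimed size. Its last past state is correct within $\|\sigma\|$. Propagating these errors for $W$ steps costs another factor $\mathsf P$. $\square$

The next theorem shows that the structure we used is close to necessary. It does not assume the form (1).

**Theorem 3.3 (Converse).** Let $z^+=f(z,u)$ be any $C^2$ system on a connected $C^2$ submanifold of Euclidean space without boundary. Parametrize past windows by $a=(z_1,u_1,\dots,u_{T_{\rm ini}})$, and write $Z(a,\mathbf u)$ for the future states.

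(i) If every convex combination of trajectories that extends $a$ is a trajectory, then $Z(a,\mathbf u)=\Phi(a)+\Gamma(a)\mathbf u$.

(ii) Suppose that, for each $a$ and each bounded set of trajectories, all combinations from that set with $\mathbf 1^\top g=1$ that extend $a$ satisfy $\|\mathbf z-Z(a,\mathbf u)\|\le\mathrm{const}\cdot(\|g\|_1-1)$. Then $\Gamma$ is constant.

(iii) If $f$ is surjective and the hypothesis of (ii) holds for every $W$, then $f$ has a Koopman linear embedding, possibly of infinite dimension.

*Proof.* (i) The graph of $Z(a,\cdot)$ is convex, so this map is affine.

(ii) The hypothesis implies that of (i). Fix trajectories $w^j$ whose pasts form an affine basis for the affine hull of all past windows. Take a $C^2$ curve $a(s)$ with $a(0)=a$. Average the trajectories with parameters $(a(s),\mathbf u)$ and $(a(-s),-\mathbf u)$.

The past of this average differs from the window $a$ by $O(s^2)$. Correct it exactly by adding $\sum_jc_jw^j$, where $\sum_jc_j=0$ and $\|c\|_1=O(s^2)$. The resulting combination has $\|g\|_1-1=O(s^2)$, future inputs $O(s^2)$, and future states

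$$
\Phi(a)+s\,\dot\Gamma\mathbf u+O(s^2),\qquad \dot\Gamma=\tfrac{d}{ds}\Gamma(a(s))\big|_{s=0}.
$$

The true response to those inputs is $\Phi(a)+O(s^2)$, so $\dot\Gamma\mathbf u=0$. Since the curve and $\mathbf u$ were arbitrary, $\Gamma$ is constant.

(iii) By surjectivity, every state follows some past window. With $F=f(\cdot,0)$, part (ii) gives constant matrices $M_k$ such that $F^k(f(z,u))=F^{k+1}(z)+M_ku$. The components of the $F^k$, $k\ge0$, span the embedding. $\square$

Part (i) excludes the freely steered robot of Pai et al. (2026) for $W\ge3$, whatever the window length. Its future position is not affine in its inputs.

## 4 Regularized Predictive Tracking

### 4.1 The controller

At time $t$, let $(\mathbf u_{\rm ini},\mathbf z_{\rm ini})$ be the preceding $T_{\rm ini}$ samples. The agent solves

$$
\begin{aligned}
\min_{g,\mathbf u,\mathbf z,\sigma}\quad&\sum_{i=1}^W\Big(\|z_{i|t}-r_{t+i-1}\|_{Q_z}^2+\|u_{i|t}\|_R^2\Big)+\lambda_g\|g\|_1+\lambda_z\|\sigma\|^2\\
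\text{s.t.}\quad&Hg=(\mathbf u_{\rm ini},\mathbf u,\mathbf z_{\rm ini}+\sigma,\mathbf z),\qquad\mathbf 1^\top g=1,
\end{aligned} \tag{4}
$$

and applies $u_{1|t}$ from any minimizer. Tracking terms after time $T$ are omitted. We allow $\lambda_z=\infty$, meaning $\sigma=0$.

This is the Reg-DDPC program of Pai et al. (2026) with one additional row, $\mathbf 1^\top g=1$. That row is customary for affine systems (Berberich et al., 2022).

### 4.2 The data requirement

The following condition replaces lifted excitation.

**Definition 4.1 (Convex excitation).** The library is $(\varepsilon,D)$-*exciting* if, for every $x\in\mathcal M$, the convex hull of $\{v^i:\|\eta^i-x\|\le\varepsilon\}$ contains $[-D,D]^q$.

**Lemma 4.1.** (i) For $\varepsilon\le1$, there is an $(\varepsilon,D)$-exciting library with $\|v^i\|\le qD$ and $N=O(L^2\varepsilon^{-m})$ samples in total.

(ii) Suppose the system is additive, $A$ is Schur stable, and $(A,B)$ is controllable. Record one trajectory on which $\eta$ visits every nonempty open set infinitely often. Use independent inputs, uniform on a sufficiently large centered cube that does not depend on $\varepsilon$. Almost surely, its Hankel library is $(\varepsilon,D)$-exciting once the record is long enough.

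An exciting library represents true trajectories with nearly convex weights.

**Lemma 4.2 (Interpolation).** Let the library be $(\varepsilon,D)$-exciting, with $D\ge2$ and $\varepsilon\le1/\mathsf P$. For every $x\in\mathcal M$ and $\|v\|_\infty\le D-1$, there is $g$ such that

$$
\mathbf 1^\top g=1,\qquad\|g\|_1\le1+\mathsf P\varepsilon^2,\qquad\|Hg-w(x,v)\|\le\mathsf P\varepsilon^2,
$$

and the past windows of $Hg$ and $w(x,v)$ agree exactly.

Both lemmas are proved in Appendix A.

## 5 Performance Guarantees

### 5.1 Dynamic regret bound

Let $T_{\rm miss}$ count the times $t\le T$ at which the past window is not anchored. This number does not depend on the inputs.

**Theorem 5.1 (Dynamic regret).** Under Assumptions 2.1 and 2.2, there are constants $\gamma\in(0,1)$, $W_0$, $D$, and $C$, depending only on the system and costs, and a quantity $\mathsf P$ with the following property. Suppose that $W\ge W_0$, the library is $(\varepsilon,D)$-exciting, and

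$$
\mathsf P\le\lambda_g\le\frac1{\mathsf P\varepsilon^2},\qquad\lambda_z\ge\frac{\lambda_g}{\varepsilon^2}. \tag{5}
$$

Then, for every target sequence, controller (4) satisfies the following bounds.

(i) For every additive system,

$$
\mathrm{Reg}_T\le C\big(\gamma^{2W}T+T_{\rm miss}\big)+\mathsf P\lambda_g^2\varepsilon^4\,T .
$$

(ii) For every system (1), if $T_{\rm miss}=0$,

$$
\mathrm{Reg}_T\le C\gamma^{2W}T+\mathsf P\big(\lambda_g\varepsilon^2+\lambda_g^{-1}\big)^2\,T .
$$

If $A=0$, one can take $W_0=2$ and omit the term $\gamma^{2W}T$.

In part (i), the choice $\lambda_g=\mathsf P$, $\lambda_z=\infty$ works for all small $\varepsilon$. The controller therefore adapts to the density of the data without a bandwidth parameter.

**Corollary 5.1.** Use the libraries of Lemma 4.1(i).

(i) Suppose that $h$ is $C^2$-conjugate to a minimal translation of the $m$-torus, and that $A$ is constant with spectral radius at most one. With fixed $T_{\rm ini}\ge T_*$ and $W=\Theta(\log N)$, the regret is $\widetilde O(TN^{-4/m})$ for constant $B$ and $\widetilde O(TN^{-2/m})$ otherwise.

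(ii) Suppose that the system is additive and $h$ has an ergodic invariant probability measure of full support. For each $\beta>0$, some finite library and finite $T_{\rm ini}$, $W$, $\lambda_g$ give $\limsup_{T\to\infty}\mathrm{Reg}_T/T\le\beta$ for almost every initial $\eta$.

*Proof.* (i) Here $T_{\rm miss}=0$ and $\Lambda$ is polynomial in $W$. Take $\lambda_z=\infty$, with $\lambda_g=\mathsf P$ or $\lambda_g=1/\varepsilon$ respectively, and use $\varepsilon=\widetilde O(N^{-1/m})$.

(ii) By Birkhoff's theorem, $T_{\rm miss}/T$ converges to the probability of an unanchored window. Choose $T_{\rm ini}$ and $W$ large, then set $\lambda_g=\mathsf P$ and $\lambda_z=\infty$, and finally take $\varepsilon$ small. $\square$

**Corollary 5.2 (Unmeasured driving state).** Suppose that the system is additive, the cost involves only $(\xi,u)$, and $Y=(d,d\circ h,\dots,d\circ h^{k-1})$ embeds $\mathcal M$. Choose $U$ on $Y(\mathcal M)$, and call a window anchored if $Y(\eta_s)\in U$ for some $s\le T_{\rm ini}-k$. Then Theorem 5.1(i) holds with all $\eta$-rows deleted from (4).

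*Proof.* Identify $\mathcal M$ with $Y(\mathcal M)$. The arguments need the $\eta$-rows only to bound $\|\sum_i g_iy_i-y\|$ in Theorem 3.2. On every trajectory, $d(\eta_j)=\xi_{j+1}-A\xi_j-Bu_j$. Thus $Y(\eta_s)$ is a fixed linear function of the remaining past rows, and the bound holds with $C\|\sigma\|$ in place of $\|\sigma\|$. $\square$

For a diffeomorphism without periodic points, a generic $d$ satisfies this embedding condition with $k=2m+1$ (Takens, 1981; Sauer et al., 1991).

### 5.2 Dynamic regret analysis

Let $\mathbf u^*$ be the optimal $W$-step plan for the true dynamics, with first action $u^*_{1|t}$. Let $\pi_t^*$ be the optimal offline policy. The first step is a standard linear-quadratic estimate, proved in Appendix B.

**Lemma 5.1.** There is $\gamma\in(0,1)$ such that:

(i) Every input in $\mathbf u^*$ has norm at most $C(1+\|\xi_t\|)$.

(ii) $\|u^*_{1|t}-\pi_t^*(\xi_t)\|\le C\gamma^W(1+\|\xi_t\|)$.

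(iii) If $u_t=\pi_t^*(\xi_t)+e_t$, then $\|\xi_{t+1}\|+\|u_t\|\le C(1+\max_{k\le t}\|e_k\|)$ and $\mathrm{Reg}_T\le C\sum_t\|e_t\|^2$.

The main step compares (4) with the true plan. Its proof is in Appendix C.

**Proposition 5.1.** Suppose that $\xi_t$ and all $\xi_k,u_k$ in the past window have norm at most $D_0$. Let the library be $(\varepsilon,D)$-exciting with $D\ge C(1+D_0)$, and assume (5). Then (4) has a minimizer, and the planned input $\hat{\mathbf u}$ of any minimizer satisfies the following.

(i) If the window is anchored, then $\|\hat{\mathbf u}-\mathbf u^*\|\le\mathsf P\delta$. Here $\delta=\lambda_g\varepsilon^2$ for additive systems, and $\delta=\lambda_g\varepsilon^2+\lambda_g^{-1}$ in general.

(ii) If the system is additive, then $\|\hat u_{1|t}-u^*_{1|t}\|\le C_1$ for every window. The constant $C_1\ge1$ depends only on the system and costs, and not on $D_0$.

Part (ii) rests on a separation property. Even without an anchor, the plan is nearly optimal for some bounded forecast of the nonlinearity. An incorrect forecast adds cost but cannot destabilize the plant.

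*Proof of Theorem 5.1.* We show by induction that $\|e_t\|\le C_1+1$. If this holds before time $t$, Lemma 5.1(iii) and the bound on the initial window give the hypothesis of Proposition 5.1 with a constant $D_0$. Fix $D$ accordingly.

Choose $W_0$ so that $C\gamma^{W_0}(1+D_0)\le1$. Enlarge $\mathsf P$ in (5) until the error in Proposition 5.1(i) is at most one. The proposition and Lemma 5.1(ii) then give $\|e_t\|\le C_1+1$, which closes the induction.

At anchored times, the same results give $\|e_t\|\le C\gamma^W+\mathsf P\delta$. Squaring and summing in Lemma 5.1(iii) proves both bounds. If $A=0$, each input affects only the next state, so the difference in Lemma 5.1(ii) vanishes for $W\ge2$. $\square$

## 6 Lower Bounds

Both bounds use the scalar plant $\xi^+=u+d(\eta)$, the cost $\xi^2+u^2$, and the zero target. Writing $d_t=d(\eta_t)$ and completing the square gives

$$
\mathrm{Reg}_T\ge2\sum_{t<T}\big(u_t+d_t/2\big)^2. \tag{6}
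$$

If the $\ell_1$ penalty is removed or replaced by a convex quadratic, (4) becomes an equality-constrained quadratic program. Whenever it is feasible, its action is affine in the past window.

**Proposition 6.1 (Affine controllers fail).** Let $\eta=(\cos\vartheta,\sin\vartheta)$, let $h$ double the angle, and let $d=\cos3\vartheta$. Start the initial window at a uniform angle, with $\xi=0$ and zero inputs. Suppose each $u_t$ is affine in all observations up to time $t$, with coefficients depending arbitrarily on $t$ and on independent offline data. Then

$$
\mathbb E\,\mathrm{Reg}_T\ge(T-1)/4 .
$$

On the same system, (4) achieves $O(TN^{-4})$ with $T_{\rm ini}=1$ and $W=2$.

*Proof.* As functions of the initial angle, the coordinates of $\eta_t$ have frequency $2^k$ and $d_t$ has frequency $3\cdot2^k$, where $k=t+T_{\rm ini}-1$. By induction, $u_t$ lies in the span of $1$, the coordinates of $\eta_s$ for $s\le t$, and $d_s$ for $s<t$. Hence $\mathbb E\,u_td_t=0$, while $\mathbb E\,d_t^2=1/2$. Now apply (6).

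The upper bound follows from Theorem 5.1 with $U=\mathcal M$, $A=0$, and $m=1$. $\square$

**Proposition 6.2 (The exponent is optimal).** Let $\mathcal M=\mathbb R^m/\mathbb Z^m$, embedded as a product of unit circles. There are a translation $h$ and a constant $c>0$ with the following property. For any agent with $N$ offline samples, even adaptively chosen, and any $2\le T\le N-T_{\rm ini}$, some initial point and some $d$ with $\|d\|_{C^2}\le1$ give

$$
\mathbb E\,\mathrm{Reg}_T\ge c\,TN^{-4/m}.
$$

*Proof.* Translate by a badly approximable vector $\omega$, so that $\mathrm{dist}_\infty(k\omega,\mathbb Z^m)\ge c_0k^{-1/m}$ for all $k\ge1$. Such vectors exist in every dimension (Schmidt, 1980). Divide the torus into at least $2N$ equal cubes of side $s\asymp N^{-1/m}$, with $s<c_0N^{-1/m}$. Any $N$ consecutive orbit points then lie in distinct cubes.

In each cube, place a rescaled copy of a fixed smooth bump, with height $c_1s^2$ and an independent random sign. For small $c_1$, their sum $d$ has $\|d\|_{C^2}\le1$. Choose the initial point uniformly and independently.

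Each observed transition reveals at most one sign. The point $\eta_t$ is uniform and independent of the offline data, so with probability at least $1/2$ its cube was not sampled offline. That cube has not been visited earlier online either. Its sign is then independent of the agent's information, which gives $\mathbb E(u_t+d_t/2)^2\ge c_2s^4$. Sum in (6), and fix the worst signs and initial point. $\square$

For this family, Theorem 5.1 gives the matching bound $O(TN^{-4/m})$ with $T_{\rm ini}=1$ and $W=2$.

## 7 Conclusion

For driven systems on a closed manifold, recurrence and convexity can replace a finite Koopman dimension. In the additive case, a fixed $\ell_1$ penalty recovers the model-based plan on anchored windows as the library grows. For quasi-periodic dynamics and plants without exponentially unstable modes, it does so at the optimal rate up to logarithms.

Our results concern noiseless data and persistent autonomous dynamics, so they complement the transient setting of Pai et al. (2026). The threshold for $\lambda_g$ depends on the unknown system. We do not know whether the rate $N^{-2/m}$ for varying gains is the best that (4) can achieve. Noisy data and fractal attractors are natural next cases.

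## Appendix A. Proofs of Section 4

### A.1 Proof of Lemma 4.1

(i) Pair each point of an $\varepsilon$-net of $\mathcal M$ with the $2q$ vectors $\pm qDe_k$. The convex hull of these vectors contains $[-D,D]^q$.

(ii) It suffices to find, within $\varepsilon/2$ of each point of a finite $\varepsilon/2$-net, a column in each corner region $\{v:s_jv_j\ge D\ \text{for all }j\}$, $s\in\{\pm1\}^q$. Indeed, the support function of such columns is at least $D\|\cdot\|_1$, which is that of the cube.

Fix a corner. Apply zero input until stability makes the earlier state negligible. Then use $n$ steps of controllability and $L$ further inputs to place $v$ well inside that corner. This requires inputs of size at most $C(1+D)$, since $d$ contributes at most $C$ to the state.

A fixed neighborhood of this input sequence succeeds after any earlier history, and it has positive probability. Infinitely many well-separated visits give independent trials, so one succeeds almost surely. $\square$

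### A.2 Proof of Lemma 4.2

**Step 1: convex weights with second-order error.** Identify the tangent space at $x$ with $\mathbb R^m$, and let $\Pi$ be the orthogonal projection onto it. Let $a$ and $b$ range over the signed coordinate vectors of $\mathbb R^m$ and $\mathbb R^q$.

Under the uniform distribution, the points $p_{ab}=(a,b,a\otimes b)$ have mean zero, norm $\sqrt3$, and covariance at least $I/(mq)$. For a unit vector $\theta$, the variable $X=\langle\theta,p_{ab}\rangle$ therefore satisfies

$$
\max X\ge\tfrac12\mathbb E|X|\ge\frac{\mathbb EX^2}{2\sqrt3}\ge\frac1{4mq}.
$$

By separation, zero stays in the convex hull if each $p_{ab}$ moves by less than $1/(4mq)$.

Let $\kappa\ge1$, with $\kappa\varepsilon$ below a constant depending on $\mathcal M$. Choose $x_a\in\mathcal M$ with $\Pi(x_a-x)=\kappa\varepsilon a$ and $\|x_a-x\|\le2\kappa\varepsilon$. Excitation provides convex weights on the columns within $\varepsilon$ of $x_a$ whose $v$-average is $v+b$.

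Put $\tau_i=\Pi(\eta^i-x)/(\kappa\varepsilon)$. Under these weights, the average of

$$
\big(\tau_i,\ v^i-v,\ \tau_i\otimes(v^i-v)\big) \tag{7}
$$

is within $\mathsf P/\kappa$ of $p_{ab}$. Take $\kappa$ to be a sufficiently large quantity $\mathsf P$. Mixing over $(a,b)$ then gives convex weights $g^0$ under which (7) averages to zero. They are supported where $\|\eta^i-x\|\le3\kappa\varepsilon$.

On this support,

$$
G(\eta^i)=G(x)+\kappa\varepsilon\,DG(x)[\tau_i]+O(\mathsf P\varepsilon^2).
$$

Substitute this into (2) and average. The first-order term vanishes by (7), so $\|Hg^0-w(x,v)\|\le\mathsf P\varepsilon^2$.

**Step 2: matching the past exactly.** Let $\mathcal E$ be the affine hull of all past windows. Since (2) is affine in $v$, $\mathcal E$ has an affine basis of windows with $\|v\|_\infty\le1$ and zero future inputs. This basis can be fixed independently of $W$.

Step 1 approximates each basis window by the past of a convex combination $H\tilde g^j$, and these pasts lie in $\mathcal E$. For $\varepsilon\le1/\mathsf P$, they still form an affine basis, with uniformly bounded coordinate maps.

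The past residual of $g^0$ can therefore be removed by adding $\sum_jc_j\tilde g^j$, where $\sum_jc_j=0$ and $\|c\|_1\le\mathsf P\varepsilon^2$. Every column has norm at most $\mathsf P$, so the corrected weights satisfy all the claims. $\square$

## Appendix B. Proof of Lemma 5.1

Fix an orbit of $h$, and write $A_k,B_k,d_k$ for the coefficients along it. Up to a constant, the stage cost is $\xi^\top Q\xi+2b_k^\top\xi+u^\top Ru$, with $\|b_k\|\le C$.

Consider this problem on $[t,s]$ with terminal cost $2p^\top\xi_{s+1}$. Its value functions are $\xi^\top P_k\xi+2p_k^\top\xi+\mathrm{const}$, where $P_{s+1}=0$ and $p_{s+1}=p$. Dynamic programming gives

$$
\begin{aligned}
&\Sigma_k=R+B_k^\top P_{k+1}B_k,\qquad K_k=\Sigma_k^{-1}B_k^\top P_{k+1}A_k,\qquad F_k=A_k-B_kK_k,\\
&P_k=Q+K_k^\top RK_k+F_k^\top P_{k+1}F_k,\qquad p_k=b_k+F_k^\top(P_{k+1}d_k+p_{k+1}),\\
&u_k=-K_k\xi_k-\Sigma_k^{-1}B_k^\top(P_{k+1}d_k+p_{k+1}).
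\end{aligned}
$$

Comparison with the stabilizing gain yields $Q\preceq P_k\preceq\bar PI$ for $k\le s$, with a uniform $\bar P>\lambda_{\min}(Q)$. Set $\gamma^2=1-\lambda_{\min}(Q)/\bar P$. Then $F_k^\top P_{k+1}F_k\preceq\gamma^2P_k$. Since $F_s=A_s$ is bounded, it follows that

$$
\|F_{j-1}\cdots F_k\|\le C\gamma^{j-k},\qquad k\le j\le s+1. \tag{8}
$$

For $p=0$, the optimal states and inputs are linear in $(\xi_t,b,d)$. By (8), each has norm at most

$$
C\Big(\|\xi_t\|+\max_k\|b_k\|+\max_k\|d_k\|\Big). \tag{9}
$$

This proves (i).

For (ii), the two actions coincide if $t+W>T$. Otherwise, the first $W$ steps of the offline plan minimize the short-horizon cost plus the offline value function at $t+W$. By first-order optimality and convexity, they remain optimal when that value function is replaced by its linearization $2p^\top\xi_{t+W}$. Here $\|p\|\le C(1+\|\xi_t\|)$ by (9). Setting $p=0$ changes $p_{t+1}$ by $F_{t+1}^\top\cdots F_{t+W-1}^\top p$, so (8) gives the claim.

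For (iii), take $s=T$ and $p=0$. The state obeys $\xi_{t+1}=F_t\xi_t+B_te_t+O(1)$, and (8) gives the first bound. Completing the square in each Bellman equation and telescoping gives $\mathrm{Reg}_T=\sum_t\|e_t\|_{\Sigma_t}^2$. $\square$

## Appendix C. Proof of Proposition 5.1

Write $J(w)$ for the sum of stage costs in (4). By Lemma 5.1(i) and the choice of $D$, Lemma 4.2 applies to every true continuation whose inputs are within distance one of $\mathbf u^*$. In particular, (4) is feasible. Its objective is coercive in $g$, so it has a minimizer $\hat g$. Let $\hat w=H\hat g$, with future $(\hat{\mathbf u},\hat{\mathbf z})$ and slack $\hat\sigma$.

Compare $\hat g$ with the weights representing the true plan. Since $\lambda_g\varepsilon^2\le1$,

$$
J(\hat w)+\lambda_g(\|\hat g\|_1-1)+\lambda_z\|\hat\sigma\|^2\le\mathsf P .
$$

All three terms are nonnegative. Taking the threshold in (5) large enough, we obtain

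$$
\|\hat{\mathbf u}\|+\|\nabla J(\hat w)\|\le\mathsf P,\qquad\|\hat g\|_1\le2,\qquad\|\hat\sigma\|\le1. \tag{10}
$$

For any feasible $g'$ with slack $\sigma'$, optimality along the segment from $\hat g$ to $g'$ gives

$$
\langle\nabla J(\hat w),\hat w-Hg'\rangle+2\lambda_z\langle\hat\sigma,\hat\sigma-\sigma'\rangle\le\lambda_g\big(\|g'\|_1-\|\hat g\|_1\big). \tag{11}
$$

When $\lambda_z=\infty$, all slack terms are omitted.

### C.1 Anchored windows

Write $\hat{\mathbf u}-\mathbf u^*=s\nu$, with $s\ge0$ and $\|\nu\|=1$. We test (11) at $\mathbf u'=\mathbf u^*-\nu$, one unit beyond the true optimum. This choice yields a bound that is linear in $s$.

Let $w'$ be the true continuation with inputs $\mathbf u'$, and take $g'$ from Lemma 4.2. Then $\sigma'=0$, and (10) and (11) give

$$
\langle\nabla J(\hat w),\hat w-w'\rangle+\lambda_g(\|\hat g\|_1-1)+2\lambda_z\|\hat\sigma\|^2\le\mathsf P\lambda_g\varepsilon^2. \tag{12}
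$$

Let $J_0(\mathbf u)$ be the true planning cost. It is quadratic, is minimized at $\mathbf u^*$, and has Hessian at least $2\lambda_{\min}(R)I$. Put $e=\hat{\mathbf z}-Z(\hat{\mathbf u})$. With $\bar Q\succeq0$ the stacked state weight and $\mathbf r$ the stacked targets,

$$
\begin{aligned}
\langle\nabla J(\hat w),\hat w-w'\rangle
&=\langle\nabla J_0(\hat{\mathbf u}),\hat{\mathbf u}-\mathbf u'\rangle+2e^\top\bar Q\big(2Z(\hat{\mathbf u})-Z(\mathbf u')-\mathbf r\big)+2\|e\|_{\bar Q}^2\\
&\ge2\lambda_{\min}(R)\,s(1+s)-\mathsf P\|e\| .
\end{aligned}
$$

Condition (5) also gives $\lambda_g\|\hat\sigma\|\le\lambda_z\|\hat\sigma\|^2+\lambda_g\varepsilon^2$. With $\Delta=\|\hat g\|_1-1+\|\hat\sigma\|$, inequality (12) becomes

$$
2\lambda_{\min}(R)\,s+\lambda_g\Delta\le\mathsf P\|e\|+\mathsf P\lambda_g\varepsilon^2 .
$$

Now apply Theorem 3.2. In the additive case, the first term on the right is at most $\lambda_g\Delta$ once $\lambda_g$ exceeds the threshold in (5). In general, Young's inequality bounds it by $\lambda_g\Delta+\mathsf P/\lambda_g$. In both cases, $s\le\mathsf P\delta$.

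### C.2 Arbitrary windows in additive systems

Let $\hat\eta_k$ and $\hat d_k$ be the $\hat g$-combinations of the values of $\eta_k$ and $d(\eta_k)$ in the library. By (10), their norms are at most $C$. Since $A$ and $B$ are constant, $\hat w$ obeys the forecast model

$$
\hat\xi_{k+1}=A\hat\xi_k+B\hat u_k+\hat d_k .
$$

Its last past state is correct within one, so its present state is within $C$ of $\xi_t$.

Let $\mathbf u^\circ$ be the optimal plan for this model, holding the forecast and the present state fixed. By linearity and (9), each input of $\mathbf u^\circ-\mathbf u^*$ has norm at most $C$, independently of $D_0$.

Write $\hat{\mathbf u}-\mathbf u^\circ=s\nu$, with $s\ge0$ and $\|\nu\|=1$. Form $v'$ from $\sum_i\hat g_iv^i$ by replacing the future inputs with $\mathbf u^\circ-\nu$. The choice of $D$ ensures $\|v'\|_\infty\le D-1$. For each column $i$, let $g^{(i)}$ represent $w(\eta^i,v')$ as in Lemma 4.2, and put $g'=\sum_i\hat g_ig^{(i)}$. Then

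$$
\mathbf 1^\top g'=1,\qquad\|g'\|_1\le\|\hat g\|_1+\mathsf P\varepsilon^2 .
$$

Additivity means that $w(x,v)=G_0(x)+G_1v$ with $G_1$ constant. Hence $Hg'$ has exactly the past of $\hat w$, so $\sigma'=\hat\sigma$. Its future is within $\mathsf P\varepsilon^2$ of the forecast model's trajectory for the inputs $\mathbf u^\circ-\nu$.

The planning cost of the forecast model is quadratic with minimizer $\mathbf u^\circ$. Inequalities (10) and (11) therefore give

$$
2\lambda_{\min}(R)\,s(1+s)\le\mathsf P\lambda_g\varepsilon^2 .
$$

With the threshold in (5) large enough, $s\le1$. Thus $\|\hat u_{1|t}-u^*_{1|t}\|\le C+1=:C_1$. $\square$
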